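# A SERIES TEST FOR ALMOST EVERYWHERE LOCAL LINEARITY OF OPTIMAL VALUES IN CONSTRAINED AVERAGE CONTINUOUS-TIME MARKOV DECISION PROCESSES WITH FINITE ACTION SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal value of a finite constrained Markov decision process is piecewise linear in the constraint levels. We ask how much of this structure remains for denumerable continuous-time models under average criteria. The models have finite action sets and are irreducible under every stationary policy. Their rates, rewards and costs are bounded by multiples of a weight $w$, and $w^{2+\eta}$ satisfies a drift condition.

If $\sum_i w(i)^{-1-\eta}$ converges, then near almost every strictly feasible vector of levels the optimal value is affine, and it equals the value of a model controlled in finitely many states only. At such levels the Lagrange multipliers of irreducible finite-state approximations converge at least as fast as the approximation error. If the series diverges, there are models whose optimal value is strictly concave on an open set. For a single constraint we determine all possible value functions in both cases.

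**Keywords** continuous-time Markov decision processes; constrained average criteria; finite-state approximation; Lagrange multipliers; drift condition; inner parallel bodies

**2020 Mathematics Subject Classification** 90C40; 60J27; 52A20

## 1 Introduction

Constrained Markov decision processes describe queues, populations and communication links in which one long-run quantity is optimized while others are kept below given levels; see [1, 6, 12]. With finitely many states and actions the problem is a linear program. Its optimal value $U(d)$ is then piecewise linear in the vector $d$ of levels, and its Lagrange multiplier is piecewise constant. A denumerable model is usually solved through a sequence of such programs. Since concave functions can be approximated by piecewise linear ones, convergence of the values does not tell us whether any linear piece survives in the limit.

For discrete time, sensitivity and finite approximation are studied in [1, 2, 3, 13]. Feinberg and Shwartz [5] show that a discounted denumerable problem with $p$ constraints has an optimal policy with at most $p$ randomizations. The polyhedral Pareto front of a finite model is described in [8, 9], while Main and Randour [10] show that more general payoffs need not give a polytope. On denumerable state spaces, piecewise linearity is known for particular one-constraint models solved by threshold policies, such as that of Chakravorty and Mahajan [4]. We know of no general result on the shape of $U$ that dispenses with such special structure.

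For continuous time, finite approximation is treated in [12] without constraints and in [7] with discounted constraints. Zhang and Xiong [16] treat average constraints. They bound the data by a weight $w$ on the states $0,1,\dots$, impose a drift condition on $w^{2+\eta}$, and obtain multipliers from the concavity of $U$. They then show that the multipliers of the finite models are bounded, that the values converge, and that limits of optimal policies are optimal.

Here we take the denumerable model of [16] with finite action sets. The survival of the linear structure turns out to be decided by the series

$$\sum_{i=0}^\infty w(i)^{-1-\eta}. \tag{1.1}$$

First, if (1.1) converges, then $U$ is affine near almost every strictly feasible $d$, for any number of constraints. Near such a $d$, nothing is lost by fixing suitable actions outside a finite set of states. We also bound the measure of the levels for which the states $0,\dots,n$ do not suffice (Theorem 4.1).

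Second, at these levels the multipliers of the finite models converge at least as fast as the approximation error. If the optimal stationary policy is unique, the basic optimal policies of all large finite models randomize exactly where it does (Theorem 4.2).

Third, if (1.1) diverges, every sum of normalized nondecreasing concave functions of the separate levels is an optimal value (Theorem 4.3). For one constraint we obtain a complete description of the value functions (Theorem 4.4).

The first result rests on a Minkowski inclusion between the performance set and certain polytopes inside it. We convert this inclusion into an area estimate by means of an inner parallel body. That device is adapted from the work of McMullen [11] and of Schütt and Werner [15] on balls touching a convex body from inside.

Section 2 describes the models. Section 3 contains the probabilistic estimates and the geometric lemma. Section 4 states and proves the main results.

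## 2 The Models

**Notation** The coordinates of $\mathbb R^{p+1}$ are numbered $0,\dots,p$. Its unit vectors are $\mathbf e_0,\dots,\mathbf e_p$ and its closed unit ball is $\mathbb B$. We put $e=(1,\dots,1)\in\mathbb R^p$ and order vectors componentwise. The symbol $|\cdot|$ means Euclidean norm or cardinality. The support function of a compact convex set $X$ is $H_X(u)=\max_{x\in X}\langle u,x\rangle$. We write $\mathrm{Leb}$ for Lebesgue measure and $\mathcal H^p$ for $p$-dimensional Hausdorff measure. The letter $C$ denotes finite constants that do not depend on $n$, on states or on policies.

Fix $p\ge1$ and consider the model

$$\mathcal M:=\{S,\ (A(i),i\in S),\ q(\cdot|i,a),\ r(i,a),\ (c^l(i,a),1\le l\le p)\}. \tag{2.1}$$

The state space is $S=\{0,1,\dots\}$, and $A(i)$ is the nonempty set of actions at $i$. The transition rates satisfy $q(j|i,a)\ge0$ for $j\ne i$ and $\sum_jq(j|i,a)=0$. We collect the reward and the costs in the vector $R=(r,c^1,\dots,c^p)$. Put

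$$S_n:=\{0,\dots,n\},\qquad K_n:=\{(i,a):i\in S_n,\ a\in A(i)\}.$$

Let $\Pi$, $\Pi^s$ and $\mathbb F$ be the sets of randomized Markov, randomized stationary and deterministic stationary policies. The last two carry the topology of pointwise convergence. A policy $\pi$ and an initial state $i$ determine a jump process $\xi_t$ with law $P_i^\pi$ and expectation $E_i^\pi$; see [6, 16].

Throughout, $w\ge1$ is a nondecreasing function on $S$ tending to infinity, $\eta>0$, and

$$V:=w^{2+\eta},\qquad s_i:=\frac{w(i)}{V(i)}=w(i)^{-1-\eta}.$$

**Assumption 2.1** There are positive constants $\rho,\kappa,L,M$ such that, for all $i\in S$ and $a\in A(i)$:

(a) $\sum_jq(j|i,a)V(j)\le-\rho V(i)+\kappa$;

(b) $|q(i|i,a)|\le Lw(i)$ and $|R(i,a)|\le Mw(i)$;

(c) $A(i)$ is finite;

(d) the process is irreducible under every $\varphi\in\Pi^s$.

**Remark 2.1** For $k=1,2$, concavity of $x\mapsto x^{k/(2+\eta)}$ and (a) give
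$$\sum_jq(j|i,a)w^k(j)\le\frac{k}{2+\eta}\big(-\rho w^k(i)+\kappa\big).$$
With $\rho'=\rho/(4+2\eta)$ and the finite set $F=\{w\le2\kappa/\rho\}$, it follows that

$$\sum_jq(j|i,a)w^k(j)\le-\rho'w^k(i)+\kappa1_F(i),\qquad \sum_j|q(j|i,a)|\,w(j)\le Cw^2(i). \tag{2.2}$$

Thus Assumption 2.1 amounts to Assumptions 2.1, 3.1 and 3.3 of [16] for a denumerable model with finite action sets, started at state $0$.

The average reward is
$$J^0(\pi):=\liminf_{T\to\infty}\frac1TE_0^\pi\int_0^T\sum_a r(\xi_t,a)\pi(a|\xi_t,t)\,dt.$$
The average cost $J^l(\pi)$ is defined in the same way, with $c^l$ and $\limsup$. The *value function* is

$$U(d):=\sup\{J^0(\pi):\pi\in\Pi,\ J^l(\pi)\le d^l\text{ for }1\le l\le p\},\qquad d\in\mathbb R^p,$$

where $\sup\emptyset=-\infty$. We use the following known facts, collected in [16, Remark 3.2 and Lemmas 3.4, 3.5, 4.1]; see also [6, 12].

**Lemma 2.1** *Under Assumption 2.1 the following hold.*

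(i) *Under each $\varphi\in\Pi^s$ the process is nonexplosive and positive recurrent. Its invariant distribution $\mu^\varphi$ is positive and satisfies $\sum_i\mu^\varphi(i)w^2(i)\le C$. With the occupation measure $\mu^\varphi(i,a):=\mu^\varphi(i)\varphi(a|i)$,*
$$(J^0(\varphi),\dots,J^p(\varphi))=g(\varphi):=\sum_{i,a}\mu^\varphi(i,a)R(i,a).$$

(ii) *The occupation measures form a convex set, and $g$ is continuous on the compact space $\Pi^s$.*

(iii) *For each $\pi\in\Pi$ there is $\varphi\in\Pi^s$ with $g^0(\varphi)\ge J^0(\pi)$ and $g^l(\varphi)\le J^l(\pi)$ for $1\le l\le p$.*

Write $\hat g=(g^1,\dots,g^p)$. The *performance set* $\mathcal G:=g(\Pi^s)$ is compact and convex, and for feasible $d$,

$$U(d)=\max\{g^0(\varphi):\varphi\in\Pi^s,\ \hat g(\varphi)\le d\}.$$

Hence $U$ is concave and nondecreasing. It is finite and continuous on the open convex set of *strictly feasible* levels,

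$$D:=\{d:\text{ some }\varphi\in\Pi^s\text{ has }g^l(\varphi)<d^l\text{ for all }1\le l\le p\}.$$

**Definition 2.1** (i) For $n\ge1$ and $f\in\mathbb F$, the *frozen model* $\mathcal M^{n,f}$ is obtained from $\mathcal M$ by replacing $A(i)$ with $\{f(i)\}$ for every $i>n$. Its performance set and value function are denoted by $\mathcal G^{n,f}$ and $U^{n,f}$.

(ii) $D_n$ is the set of $d\in D$ for which there is $f\in\mathbb F$ such that, on a neighborhood of $d$, the function $U$ is affine and equal to $U^{n,f}$.

Frozen models satisfy Assumption 2.1. The sets $D_n$ are open, and they increase with $n$ because $U^{n,f}\le U^{n+1,f}\le U$.

## 3 Preliminary Results

For $f\in\mathbb F$ write $Q^fv(i)=\sum_jq(j|i,f(i))v(j)$. Let $\tau$ be the time of the first jump into state $0$. Let $\sigma_n\le\tau$ be the time of the first jump that lands in $\{0\}\cup(S\setminus S_n)$.

We use Dynkin's inequality in the following form. If $v,v_1,v_2\ge0$, $Q^fv\le-v_1+v_2$ and $\sigma\in\{\tau,\sigma_n\}$, then

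$$E_i^fv(\xi_\sigma)+E_i^f\int_0^\sigma v_1(\xi_t)\,dt\le v(i)+E_i^f\int_0^\sigma v_2(\xi_t)\,dt. \tag{3.1}$$

It follows by summing over finitely many jumps and applying Fatou's lemma. The next estimate is of a standard kind.

**Lemma 3.1** *Under Assumption 2.1 there is a constant $B$ such that*
$$E_i^f\int_0^\tau w^k(\xi_t)\,dt\le Bw^k(i)\qquad\text{for all }f\in\mathbb F,\ i\in S,\ k=1,2.$$

**Proof** By (2.2) and (3.1), it suffices to bound the expected time spent in each $j\in F$ before $\tau$, uniformly in $f$ and $i$. A visit to $j$ has mean duration at most $\max_a|q(j|j,a)|^{-1}$, which is finite by irreducibility. State $0$ is visited at most once before $\tau$.

Let $j\ne0$. For each $f$ there is a path of distinct states from $j$ to $0$ which the jump chain follows with positive probability. This probability is the same for all policies that agree with $f$ on the path, and these form a neighborhood of $f$. By compactness of $\mathbb F$, there is $\varepsilon_j>0$ such that under every $f$ the process started at $j$ reaches $0$ before returning to $j$ with probability at least $\varepsilon_j$. The expected number of visits to $j$ before $\tau$ is therefore at most $1/\varepsilon_j$. □

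If $|v|\le Cw$, then by (2.2) and Lemma 3.1 with $k=2$, the absolute jumps of $v(\xi_t)$ up to time $\tau$ have an integrable sum. Hence, for $\sigma\in\{\tau,\sigma_n\}$,

$$E_i^fv(\xi_\sigma)-v(i)=E_i^f\int_0^\sigma Q^fv(\xi_t)\,dt. \tag{3.2}$$

For $f\in\mathbb F$ define the $\mathbb R^{p+1}$-valued functions

$$\begin{aligned}
h^f(i)&:=E_i^f\int_0^\tau\big[R(\xi_t,f(\xi_t))-g(f)\big]\,dt,\\
\Delta^f(i,a)&:=R(i,a)-g(f)+\sum_jq(j|i,a)h^f(j),\\
y^f(i)&:=h^f(i)+Bw(i)g(f).
\end{aligned}$$

Lemma 3.1 gives $|h^f|+|y^f|\le Cw$. The renewal-reward formula gives $h^f(0)=0$, and conditioning on the first jump gives $\Delta^f(i,f(i))=0$. We also have the usual comparison identity

$$g(\varphi)-g(f)=\sum_{i,a}\mu^\varphi(i,a)\Delta^f(i,a),\qquad\varphi\in\Pi^s. \tag{3.3}$$

Indeed, $\sum_{i,a}\mu^\varphi(i,a)q(j|i,a)=0$ for every $j$, and the sums may be interchanged by (2.2) and Lemma 2.1(i).

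For $u\in\mathbb R^{p+1}$, call $f\in\mathbb F$ *$u$-optimal* if it maximizes $\langle u,g(\cdot)\rangle$ over $\mathbb F$. Such a policy exists by compactness.

**Lemma 3.2** *Under Assumption 2.1, let $f$ be $u$-optimal. Then:*

(i) *$\langle u,\Delta^f(i,a)\rangle\le0$ for all $i,a$, and $H_{\mathcal G}(u)=\langle u,g(f)\rangle$;*

(ii) *$\langle u,y^f(j)\rangle\ge\langle u,y^{f'}(j)\rangle$ for all $f'\in\mathbb F$ and $j\in S$.*

*The same statements hold within every frozen model, with the same functions $\Delta$ and $y$. The performance set of every frozen model is a polytope.*

**Proof** (i) Apply (3.3) to the policy that uses $a$ at $i$ and agrees with $f$ elsewhere. Its invariant distribution is positive at $i$, so $\langle u,\Delta^f(i,a)\rangle\le0$. Then (3.3) gives $\langle u,g(\varphi)\rangle\le\langle u,g(f)\rangle$ for all $\varphi\in\Pi^s$.

(ii) Apply (3.2) under $f'$ to $v=\langle u,h^f\rangle$ and $\sigma=\tau$. By (i),

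$$\begin{aligned}\langle u,h^f(j)\rangle&\ge E_j^{f'}\int_0^\tau\langle u,R(\xi_t,f'(\xi_t))-g(f)\rangle\,dt\\&=\langle u,h^{f'}(j)\rangle-E_j^{f'}[\tau]\,\langle u,g(f)-g(f')\rangle.\end{aligned}$$

The last inner product is nonnegative and $E_j^{f'}[\tau]\le Bw(j)$. This gives (ii).

Lemma 3.1 holds in a frozen model with the same $B$, so these arguments apply there too. By (i), the performance set of a frozen model is the convex hull of the performance vectors of its finitely many deterministic policies. □

We next estimate the probabilities of leaving $S_n$. For $j>n$ put

$$m_n^f(j):=P_0^f(\xi_{\sigma_n}=j),\qquad m_n(j):=\max_{f\in\mathbb F}m_n^f(j),\qquad\beta_n:=\sum_{j>n}m_n(j)w(j).$$

The maximum exists because $m_n^f$ depends only on the restriction of $f$ to $S_n$. It is taken separately for each $j$, and this is how the series (1.1) enters.

**Lemma 3.3** *Under Assumption 2.1, $m_n(j)w(j)\le Cs_j$ for all $j>n$, and*
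$$\beta_n\le C\sum_{j=n+1}^{n+|K_n|}s_j.$$

**Proof** By (3.1) with $v=V$ and Lemma 3.1,

$$\sum_{j>n}m_n^f(j)V(j)\le V(0)+\kappa Bw(0)=:B_1. \tag{3.4}$$

Hence $x_j:=m_n(j)V(j)/B_1$ lies in $[0,1]$, which is the first assertion.

Let $t^f(i)$ be the expected time spent in $i\in S_n$ before $\sigma_n$ under $P_0^f$. Then
$$m_n^f(j)=\sum_{i\le n}t^f(i)\,q(j|i,f(i)).$$
Put $t(i,a)=\max\{t^f(i):f(i)=a\}$. Applying (3.4) to a policy attaining this maximum gives
$$t(i,a)\sum_{j>n}q(j|i,a)V(j)\le B_1\qquad\text{for each }(i,a)\in K_n.$$
Since $m_n(j)\le\sum_{(i,a)\in K_n}t(i,a)q(j|i,a)$, we obtain $\sum_{j>n}x_j\le|K_n|$.

Now $\beta_n=B_1\sum_{j>n}x_js_j$ and $s_j$ is nonincreasing. Under the two restrictions on $(x_j)$, this sum is largest when the first $|K_n|$ of the $x_j$ equal one. □

Define

$$z_n^f:=Lw(0)\sum_{j>n}m_n(j)y^f(j),\qquad Z_n:=\overline{\operatorname{conv}}\{z_n^f:f\in\mathbb F\}.$$

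**Lemma 3.4** *Under Assumption 2.1:*

(i) *$Z_n\subset C\beta_n\mathbb B$, and $H_{Z_n}(u)=\langle u,z_n^f\rangle$ whenever $f$ is $u$-optimal;*

(ii) *$\mathcal G+z_n^f\subset\mathcal G^{n,f}+Z_n$ for every $f\in\mathbb F$.*

**Proof** Part (i) follows from $|y^f|\le Cw$ and Lemma 3.2(ii).

For (ii), fix $f$ and an arbitrary $u\in\mathbb R^{p+1}$. Let $f_1$ be $u$-optimal in $\mathcal M$ and let $f_2$ be $u$-optimal in $\mathcal M^{n,f}$. Put

$$\varepsilon:=H_{\mathcal G}(u)-H_{\mathcal G^{n,f}}(u)=\langle u,g(f_1)-g(f_2)\rangle\ge0,\qquad v:=\langle u,h^{f_1}-h^{f_2}\rangle.$$

For $i\le n$ the action $f_1(i)$ is available in $\mathcal M^{n,f}$. Therefore
$$\langle u,\Delta^{f_2}(i,f_1(i))\rangle\le0=\langle u,\Delta^{f_1}(i,f_1(i))\rangle,$$
which says that $Q^{f_1}v\ge\varepsilon$ on $S_n$. Moreover $v(0)=0$, and $\sigma_n$ is at least the first holding time. So (3.2) yields

$$\frac{\varepsilon}{Lw(0)}\le\varepsilon E_0^{f_1}[\sigma_n]\le\sum_{j>n}m_n^{f_1}(j)v(j). \tag{3.5}$$

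Using $\varepsilon\ge0$ and then Lemma 3.2(ii) in $\mathcal M^{n,f}$, we get

$$v(j)\le\langle u,y^{f_1}(j)-y^{f_2}(j)\rangle\le\langle u,y^{f_1}(j)-y^f(j)\rangle.$$

The right side is nonnegative by Lemma 3.2(ii) in $\mathcal M$. After substituting it in (3.5), we may therefore replace $m_n^{f_1}(j)$ by $m_n(j)$. This gives
$$\varepsilon\le\langle u,z_n^{f_1}-z_n^f\rangle=H_{Z_n}(u)-\langle u,z_n^f\rangle.$$
Thus the support function of $\mathcal G+z_n^f$ is everywhere at most that of $\mathcal G^{n,f}+Z_n$. □

The last lemma is purely geometric. It uses two facts about nonempty compact convex sets [14]: the inclusion $Y+Z\subset P+Z$ implies $Y\subset P$, and surface area is monotone under inclusion.

**Lemma 3.5** *Let $X,Z\subset\mathbb R^{p+1}$ be compact convex sets, where $X$ contains a ball of radius $b>0$ and $Z\subset\delta\mathbb B$ with $\delta>0$. Let $\mathcal P$ be a family of polytopes contained in $X$. Suppose that for every unit vector $u$ there are $P_u\in\mathcal P$ and $z_u\in Z$ with*
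$$\langle u,z_u\rangle=H_Z(u),\qquad X+z_u\subset P_u+Z.$$
*Let $X^*$ be the set of points of $\partial X$ having a neighborhood in which $X$ coincides both with a half-space and with a member of $\mathcal P$. Then*
$$\mathcal H^p(\partial X\setminus X^*)\le\frac{2p\delta}{b}\,\mathcal H^p(\partial X).$$

**Proof** We may assume that $2\delta<b$ and, after translating $X$ and $\mathcal P$, that $b\mathbb B\subset X$. Put
$$W:=Z+\delta\mathbb B,\qquad X':=\{t:t+W\subset X\}.$$
The set $X'$ is compact and convex. It contains $(1-2\delta/b)X$, because $W\subset(2\delta/b)X$.

A point $t$ belongs to $X'$ exactly when $\langle u,t\rangle+H_W(u)\le H_X(u)$ for all unit vectors $u$. Let $F_u$ be the set of $t\in X'$ for which equality holds at $u$. By compactness of the sphere, $\partial X'=\bigcup_uF_u$.

Let $t\in F_u$. Then
$$(t+z_u+\delta\mathbb B)+Z\subset X+z_u\subset P_u+Z,$$
so the ball $t+z_u+\delta\mathbb B$ lies in $P_u$. Its point $x=t+z_u+\delta u$ satisfies $\langle u,x\rangle=H_X(u)$, and thus belongs to both $\partial X$ and $\partial P_u$.

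Every hyperplane supporting $P_u$ at $x$ also supports the ball, and so has outer normal $u$. Since $P_u$ is a polytope, it coincides near $x$ with the half-space $\{\langle u,\cdot\rangle\le H_X(u)\}$. The set $X$ lies between $P_u$ and this half-space. Hence $x\in X^*$, and $u$ is the only outer unit normal of $X$ at $x$.

It follows that the translates $F_u+z_u+\delta u$ are pairwise disjoint subsets of $X^*$. Only countably many are nonempty, since each nonempty one lies in its own facet of $X$, which has positive area. Therefore

$$\mathcal H^p(X^*)\ge\sum_u\mathcal H^p(F_u)\ge\mathcal H^p(\partial X')\ge(1-2\delta/b)^p\,\mathcal H^p(\partial X).$$

Bernoulli's inequality gives the assertion. □

## 4 The Main Results

**Theorem 4.1** *Under Assumption 2.1, for each $b>0$ there is a constant $C_b$ such that, for all $n\ge1$,*

$$\mathrm{Leb}\big((D\setminus D_n)\cap(-b,b)^p\big)\le C_b\sum_{j=n+1}^{n+|K_n|}w(j)^{-1-\eta}. \tag{4.1}$$

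*Suppose in addition that one of the following holds:*

(a) *the series (1.1) converges;*

(b) *$\sup_i|A(i)|<\infty$ and $\liminf_{n\to\infty}n\,w(n)^{-1-\eta}=0$;*

(c) *there is $k$ such that $q(j|i,a)=0$ whenever $j>i+k$.*

*Then $D\setminus\bigcup_nD_n$ is Lebesgue null. In particular, $U$ is affine on a neighborhood of almost every $d\in D$.*

**Proof** Enlarge $b$ so that $\mathcal G\subset(-b,b)^{p+1}$. Put
$$O:=[-2b,0]\times[0,2b]^p,\qquad X:=\mathcal G+O,\qquad P^f:=\mathcal G^{n,f}+O.$$
The set $X$ contains a ball of radius $b$, and each $P^f$ is a polytope contained in $X$. For $d\in(-b,b)^p$,

$$U(d)=\sup\{x^0:(x^0,d)\in X\},\qquad U^{n,f}(d)=\sup\{x^0:(x^0,d)\in P^f\}. \tag{4.2}$$

By Lemma 3.4 we can apply Lemma 3.5 with $Z=Z_n$, $\delta=C\beta_n$ and $\mathcal P=\{P^f:f\in\mathbb F\}$. Given $u$, we take $P_u=P^f$ and $z_u=z_n^f$ for a $u$-optimal $f$. As $X$ does not depend on $n$, we obtain $\mathcal H^p(\partial X\setminus X^*)\le C\beta_n$.

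Let $d\in D\cap(-b,b)^p$. By (4.2), $(U(d),d)\in\partial X$. Suppose that this point lies in $X^*$. Since $U$ is continuous, the points $(U(z),z)$ with $z$ near $d$ lie in one hyperplane and in one polytope $P^f$. The hyperplane is not vertical, because it contains a graph over an open set. So $U$ is affine near $d$. By (4.2) we also have $U^{n,f}\ge U$ near $d$, and the reverse inequality always holds. Thus $d\in D_n$.

Consequently $(D\setminus D_n)\cap(-b,b)^p$ is contained in the orthogonal projection of $\partial X\setminus X^*$ onto the last $p$ coordinates. Its measure is therefore at most $C\beta_n$, and Lemma 3.3 gives (4.1).

For the last assertion it suffices to show that $\liminf_n\beta_n=0$. Under (a) this follows at once from Lemma 3.3. Under (b) that lemma gives $\beta_n\le C(n+1)s_{n+1}$. Under (c) we have $m_n(j)=0$ for $j>n+k$, so $\beta_n\le Cks_{n+1}\to0$. □

**Remark 4.1** Condition (a) holds for every $\eta>0$ when $w$ grows at least linearly. For a network with state space $\{0,1,\dots\}^k$, number the states in order of increasing weight. Then (a) holds for exponential weights, and for $w(x)=(1+|x|)^\gamma$ when $\gamma(1+\eta)>k$. Condition (c) covers all birth-and-death models satisfying Assumption 2.1. No monotonicity or threshold structure is required.

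We now turn to finite approximations. Let $\mathcal M_n$ be a model with state space $S_n$ and action sets $A(i)$ that is irreducible under every stationary policy. Denote its performance map and value function by $g_n$ and $U_n$, and put

$$\epsilon_n:=\sup_{\varphi\in\Pi^s}\big|g(\varphi)-g_n(\varphi|_{S_n})\big|.$$

For the approximating sequences considered in [16], Lemma 3.2 of that paper gives $\epsilon_n\to0$.

A *multiplier* of $\mathcal M_n$ at the level $d_n$ is a supergradient of $U_n$ at $d_n$. The sign is opposite to that in [16]. An optimal stationary policy of $\mathcal M_n$ is *basic* if its occupation measure is a vertex of the polytope of occupation measures satisfying the constraints. The *number of randomizations* of a stationary policy is
$$N(\varphi):=\sum_i\big(|\operatorname{supp}\varphi(\cdot|i)|-1\big).$$

**Theorem 4.2** *Let Assumption 2.1 hold, and let $U$ be affine near $d\in D$ with gradient $\lambda$. Under any of the conditions (a)–(c) of Theorem 4.1, this is the case for almost every $d\in D$. Let $\mathcal M_n$ be as above with $\epsilon_n\to0$, and let $d_n\to d$.*

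(i) *There is a constant $C_d$, depending only on $\mathcal M$ and $d$, such that for all large $n$ every multiplier $\lambda_n$ of $\mathcal M_n$ at $d_n$ satisfies*
$$|\lambda_n-\lambda|\le C_d\,\epsilon_n.$$

(ii) *Suppose that $\mathcal M$ has a unique optimal stationary policy $\varphi^*$ at $d$. Then the constraints binding at $\varphi^*$ are those in $I:=\{l:\lambda^l>0\}$, and $N(\varphi^*)=|I|$. For all large $n$, every basic optimal policy of $\mathcal M_n$ at $d_n$ randomizes in exactly the same states as $\varphi^*$, and among the same actions there.*

**Proof** (i) Choose $\varrho>0$ so that $U$ is affine on the ball of radius $3\varrho$ about $d$. Note that $\lambda\ge0$. The definition of $\epsilon_n$ gives
$$U(z-\epsilon_ne)-\epsilon_n\le U_n(z)\le U(z+\epsilon_ne)+\epsilon_n.$$
Hence, for large $n$,

$$|U_n(z)-U(z)|\le(1+\langle\lambda,e\rangle)\epsilon_n\qquad\text{whenever }|z-d|\le2\varrho. \tag{4.3}$$

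Suppose also that $|d_n-d|\le\varrho$. For every unit vector $v$ we have $U_n(d_n-\varrho v)\le U_n(d_n)-\varrho\langle\lambda_n,v\rangle$. Together with (4.3), this yields
$$\varrho\langle\lambda_n-\lambda,v\rangle\le2(1+\langle\lambda,e\rangle)\epsilon_n,$$
which proves (i).

(ii) For $|z-d|\le\varrho$, let $\varphi_z$ be an optimal stationary policy at the level $z$. By concavity,
$$U(z)=g^0(\varphi_z)\le U(\hat g(\varphi_z))\le U(z)+\langle\lambda,\hat g(\varphi_z)-z\rangle.$$
Since $\hat g(\varphi_z)\le z$, it follows that

$$g^l(\varphi_z)=z^l\qquad\text{for }l\in I. \tag{4.4}$$

Now obtain $z$ from $d$ by slightly lowering the coordinates outside $I$. Then $U(z)=U(d)$, so $\varphi_z$ is optimal at $d$ and equals $\varphi^*$. Thus the constraints binding at $\varphi^*$ are exactly those in $I$.

For any $z$ with $|z-d|\le\varrho$, the mean of the occupation measures of $\varphi_z$ and $\varphi_{2d-z}$ is optimal at $d$. It is therefore the occupation measure of $\varphi^*$, so $\varphi_z$ uses only actions that $\varphi^*$ uses. Choose $f\in\mathbb F$ that also uses only these actions. By (3.3), all the vectors $g(\varphi_z)-g(f)$ lie in the span of
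$$\{\Delta^f(i,a):\varphi^*(a|i)>0,\ a\ne f(i)\},$$
whose dimension is at most $N(\varphi^*)$. By (4.4), their coordinates in $I$ fill a ball in $\mathbb R^I$. Hence $N(\varphi^*)\ge|I|$.

Let $\varphi_n$ be any basic optimal policies of $\mathcal M_n$ at $d_n$, extended arbitrarily to $S$. By (4.3) and the continuity of $g$, every limit point is feasible and optimal at $d$, as in [16, Theorem 4.2]. So $\varphi_n\to\varphi^*$, and for large $n$ the constraints outside $I$ are slack at $\varphi_n$.

The balance and normalization equations of $\mathcal M_n$ have rank at most $n+1$. A vertex at which at most $|I|$ cost constraints bind therefore has at most $n+1+|I|$ positive coordinates. Each of the $n+1$ states has positive mass, so $N(\varphi_n)\le|I|$ for large $n$.

On the other hand, any given state-action pair used by $\varphi^*$ is used by $\varphi_n$ for large $n$. Hence $N(\varphi^*)\le|I|$, and equality holds. For large $n$ these $|I|$ randomizations are all present in $\varphi_n$, which can have no others. □

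We next show that the series test is exact. Let $\mathcal C$ be the class of continuous, concave, nondecreasing functions $\Phi$ on $[0,\infty)$ that vanish at $0$ and are constant on $[1,\infty)$. We extend them by $-\infty$ to negative arguments.

Each $\Phi\in\mathcal C$ is absolutely continuous with nonincreasing derivative. Consequently, for measurable $\chi:[0,1]\to[0,1]$,

$$\int_0^1\chi\,\Phi'\,dt\le\Phi(z),\qquad\text{where }z=\int_0^1\chi\,dt. \tag{4.5}$$

If $\Phi$ is strictly concave on $[0,1]$, equality holds only when $\chi=1_{[0,z]}$ almost everywhere.

**Theorem 4.3** *Suppose that the series (1.1) diverges, and let $\Phi_1,\dots,\Phi_p\in\mathcal C$.*

(i) *There is a model with bounded transition rates that satisfies Assumption 2.1 for the given $w$ and $\eta$ and has*
$$U(d)=\sum_{l=1}^p\Phi_l(d^l)\qquad\text{for all }d.$$

(ii) *If $w(i)^{1+\eta}=O(i^\gamma)$ for some $\gamma\in(0,1)$, the model can be chosen with two actions in every state.*

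(iii) *If each $\Phi_l$ is strictly concave on $[0,1]$, these models have the following further property. For every $d\in(0,1)^p$ whose coordinates avoid a certain countable set, the optimal stationary policy is unique and deterministic, and all $p$ constraints bind.*

**Proof** *Step 1. A forest of intervals.* We arrange $S$ into trees $T_1,\dots,T_p$ with roots $0,\dots,p-1$. The action set $A(i)$ will be the finite set of children of $i$, all of them larger than $i$. Let $k(i)$ be the depth of $i$.

Each $i\in T_l$ receives a nondegenerate closed interval $I_i$, with left endpoint $b_i$ and size
$$\ell_i:=\int_{I_i}(1+\Phi_l')\,dt.$$
Roots receive $[0,1]$. The intervals of the children of $i$ subdivide $I_i$, and their sizes can be given any prescribed positive proportions. We arrange that, for some $\theta\in(0,1)$,

$$\ell_a\le\ell_i/2\quad(a\in A(i)),\qquad\ell_i\le C\theta^{k(i)}s_i. \tag{4.6}$$

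For (i), treat $i=0,1,\dots$ in turn. Let $A(i)$ be the next block of unused integers, long enough that $\sum_{a\in A(i)}s_a\ge2s_i$. Such a block exists because the series diverges. Subdivide $I_i$ with $\ell_a$ proportional to $s_a$. Then $\ell_a/s_a\le\ell_i/(2s_i)$ and $s_a\le s_i$, so (4.6) holds with $\theta=1/2$.

For (ii), take $A(i)=\{2i+p,\,2i+p+1\}$ and halve the sizes. Then $\ell_i\le C2^{-k(i)}$ and $i<p2^{k(i)+1}$. Hence $2^{-\gamma k(i)}\le Cs_i$, and (4.6) holds with $\theta=2^{\gamma-1}$.

*Step 2. Rates and rewards.* Put
$$\zeta_i:=\theta^{k(i)}/V(i),\qquad\alpha_i:=\alpha_02^{-i},\qquad\nu(i):=\alpha_i\zeta_i,$$
where $\alpha_0$ is chosen to make $\nu$ a probability distribution. Then $\sum_i\nu(i)V(i)\le2\alpha_0$, and $\zeta_a\le\theta\zeta_i$ for $a\in A(i)$. For $j\ne i$ define

$$q(j|i,a):=\nu(j)+1_{\{j=a\}}\frac{\zeta_a}{\zeta_i-\zeta_a}.$$

So the process restarts from $\nu$ at rate one, and otherwise moves to the chosen child. It is irreducible under every stationary policy, and the total rates are at most $1/(1-\theta)$. Since $\zeta_aV(a)=\theta\zeta_iV(i)$,

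$$\sum_jq(j|i,a)V(j)=\sum_j\nu(j)V(j)-V(i)+\frac{\theta\zeta_i-\zeta_a}{\zeta_i-\zeta_a}V(i)\le2\alpha_0-(1-\theta)V(i).$$

Let $\omega_l:=\sum_{i\in T_l}\alpha_i1_{I_i}$, so that $\alpha_{l-1}\le\omega_l\le2\alpha_0$ on $[0,1]$. For $i\in T_l$ and $a\in A(i)$ define

$$R(i,a):=\frac1{\zeta_i-\zeta_a}\int_{b_i}^{b_a}\frac{\Phi_l'(t)\,\mathbf e_0+\mathbf e_l}{\omega_l(t)}\,dt.$$

By (4.6), $|R(i,a)|\le C\ell_i/\zeta_i\le Cs_iV(i)=Cw(i)$. Thus Assumption 2.1 holds.

*Step 3. An upper bound for $U$.* Fix $\varphi\in\Pi^s$. For a child $a$ of $i$ put $x_a:=\mu^\varphi(i,a)/(\zeta_i-\zeta_a)$, and put $x_i:=0$ at the roots. The balance equation at $i$, divided by $\zeta_i$, reads

$$\sum_{a\in A(i)}x_a=\alpha_i+x_i. \tag{4.7}$$

Let $\Sigma$ be the countable set of endpoints of all the intervals. For $t\in[0,1]\setminus\Sigma$, the states of $T_l$ whose intervals contain $t$ form a branch $i_0,i_1,\dots$. Let $x_l^+(t)$ be the sum of $x_a$ over all children $a$ of these states for which $I_a$ lies to the right of $t$. Define $x_l^-(t)$ likewise with the left. Summing (4.7) along the branch gives

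$$x_l^+(t)+x_l^-(t)+\lim_{k\to\infty}x_{i_k}=\omega_l(t). \tag{4.8}$$

In particular $\chi_l:=x_l^+/\omega_l$ takes values in $[0,1]$. By the definition of $R$ and Tonelli's theorem,

$$g^l(\varphi)=\int_0^1\chi_l\,dt\quad(1\le l\le p),\qquad g^0(\varphi)=\sum_{l=1}^p\int_0^1\chi_l\Phi_l'\,dt. \tag{4.9}$$

Now (4.5) gives $g^0(\varphi)\le\sum_l\Phi_l(g^l(\varphi))$. Hence $U(d)\le\sum_l\Phi_l(d^l)$ for all $d$.

*Step 4. Attainment.* It suffices to consider $d\in[0,1]^p$. For $i\in T_l$, let $f(i)$ be a child whose interval is nearest to $d^l$. Apply Step 3 to $f$, so that $x_a=0$ for every child $a$ that is not chosen. Let $t\notin\Sigma$.

If $t>d^l$, a child of $i_k$ lying to the right of $t$ is farther from $d^l$ than $i_{k+1}$ is, and so is not chosen. Thus $x_l^+(t)=0$ and $\chi_l(t)=0$.

If $t<d^l$, the same reasoning gives $x_l^-(t)=0$. The intervals $I_{i_k}$ shrink to $t$ by (4.6), so $f(i_k)$ is the rightmost child for all large $k$. Since $t\notin\Sigma$, the state $i_{k+1}$ is not the rightmost child for infinitely many $k$. Hence the limit in (4.8) is zero, and $\chi_l(t)=1$.

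By (4.9), $\hat g(f)=d$ and $g^0(f)=\sum_l\Phi_l(d^l)$. This proves (i) and (ii).

*Step 5. Uniqueness.* Let each $\Phi_l$ be strictly concave, and hence strictly increasing, on $[0,1]$. Let $\varphi\in\Pi^s$ be optimal at $d\in((0,1)\setminus\Sigma)^p$. Equality must hold in Step 3, so $\hat g(\varphi)=d$ and $\chi_l=1_{[0,d^l]}$ almost everywhere. By (4.8), $x_l^+$ vanishes almost everywhere on $(d^l,1)$, and $x_l^-$ vanishes almost everywhere on $(0,d^l)$.

Suppose that $i\in T_l$ and $\varphi(a|i)>0$, so that $x_a>0$. On the part of $I_i$ to the left of $I_a$ we have $x_l^+\ge x_a$, so this part lies in $[0,d^l]$. Similarly, the part of $I_i$ to the right of $I_a$ lies in $[d^l,1]$. Hence $a$ is a child whose interval is nearest to $d^l$. There is only one such child because $d^l\notin\Sigma$. Therefore $\varphi=f$, which proves (iii). □

**Corollary 4.1** *For given $p$, $w$ and $\eta$, the following are equivalent:*

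(a) *the series (1.1) converges;*

(b) *in every model satisfying Assumption 2.1, $U$ is affine near almost every point of $D$;*

(c) *in no model satisfying Assumption 2.1 is $U$ strictly concave on an open ball contained in $D$.*

**Proof** Theorem 4.1 shows that (a) implies (b), and (b) clearly implies (c). If (a) fails, Theorem 4.3 with $\Phi_l(t)=2t-t^2$ on $[0,1]$ contradicts (c). □

When $p=1$, adding constants to $r$ and $c^1$ and rescaling $c^1$ brings any value function into $\mathcal C$. Continuity at the smallest feasible level follows from the compactness of $\mathcal G$. The final theorem therefore describes all value functions with one constraint.

**Theorem 4.4** *Let $p=1$, let $w$ and $\eta$ be given, and let $\Phi\in\mathcal C$.*

(i) *If (1.1) diverges, then $\Phi$ is the value function of a model satisfying Assumption 2.1.*

(ii) *If (1.1) converges, then $\Phi$ is the value function of such a model if and only if it is affine near almost every point of $(0,1)$.*

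**Proof** Part (i) follows from Theorem 4.3, and necessity in (ii) follows from Theorem 4.1.

For sufficiency, choose disjoint open intervals $(a_k,b_k)\subset(0,1)$, $k\ge1$, of total length one, on each of which $\Phi$ is affine. Put
$$v_k:=(\Phi(b_k)-\Phi(a_k),\ b_k-a_k),$$
so that $\sum_k|v_k|<\infty$. Let $\nu$ be the probability distribution proportional to $2^{-i}/V(i)$. Choose integers $0=k_0<k_1<\cdots$ such that $\sum_{k>k_i}|v_k|\le\nu(i)$ for all $i\ge1$.

Let $A(i)$ consist of all subsets of $\{k_i+1,\dots,k_{i+1}\}$, and define

$$q(j|i,a):=\nu(j)\quad(j\ne i),\qquad R(i,a):=\frac1{\nu(i)}\sum_{k\in a}v_k.$$

The rates and $R$ are bounded, and $\sum_jq(j|i,a)V(j)=\sum_j\nu(j)V(j)-V(i)$. So Assumption 2.1 holds. Every stationary policy has invariant distribution $\nu$, and hence
$$\mathcal G=\Big\{\sum_k\chi_kv_k:\ 0\le\chi_k\le1\Big\}.$$

By (4.5), $U\le\Phi$. For $d\in[0,1]$, let $\chi_k$ be the fraction of $(a_k,b_k)$ that lies in $[0,d]$. Since $\Phi$ is absolutely continuous and the intervals have full measure, $\sum_k\chi_kv_k=(\Phi(d),d)$. Thus $U=\Phi$. □

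**Remark 4.2** (i) The null set in Theorem 4.1 can be uncountable. In Theorem 4.4, take $1-\Phi'$ to be the Cantor function on $[0,1]$. The multiplier is then locally constant off the Cantor set, but near no point of that set.

(ii) Finite action sets cannot be replaced by compact ones in Theorem 4.1. With uncontrolled rates, $A(i)=[0,1]$, $c^1(i,a)=a$ and $r(i,a)=\Phi(a)$, one has $U=\Phi$ for any $\Phi\in\mathcal C$.

(iii) Two refinements are not settled here. For action sets of bounded size, Theorems 4.1(b) and 4.3(ii) identify the critical growth exponent of $w^{1+\eta}$ as one, but leave open borderline weights such as $w(i)^{1+\eta}=i+1$. For $p\ge2$, Corollary 4.1 gives the exact series test, but we do not describe all attainable value functions.
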